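# Coordinating k Robots along Given Paths Is Fixed-Parameter Tractable for Shortest Paths and XNLP-Complete for Simple Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $k$ robots must follow its own given path in a graph, never moving backward and never entering an occupied vertex. Deciding whether all of them can finish is NP-hard. The classical exact method searches a coordination diagram with up to $\ell^k$ cells, where $\ell$ bounds the path lengths.

We show that the exponent can be removed when the paths are shortest paths. In any graph or digraph with positive edge lengths, such an instance, if solvable, has a solution in which the robots stop only $2^{O(k\log k)}$ times. Consequently the problem is fixed-parameter tractable in $k$, and on undirected graphs it takes linear time for each fixed $k$. Both conclusions extend to routes made of several shortest paths, with the total number of pieces as the parameter.

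For arbitrary simple paths the problem is XNLP-complete, even with one-way motion and at most three paths through each vertex. Without these two restrictions, the Strong Exponential Time Hypothesis excludes time $O(\ell^{k-c})$ for an absolute constant $c$ and every $k>c$. Under that hypothesis, the exponent of the coordination diagram is optimal up to an additive constant.

## 1 Introduction

In decoupled multi-robot planning, every robot first receives a path, usually a shortest one, and the robots are then scheduled along these paths. The second step is *multi-robot motion planning with given paths* (MRMP-GP). The same problem must be solved to tell whether a fleet of guided vehicles can still avoid deadlock.

The standard exact method is the *coordination diagram* of O'Donnell and Lozano-Pérez [16], extended to many robots by LaValle and Hutchinson [14]. It has one axis per robot, so $k$ paths of length $\ell$ give $\ell^k$ cells. The problem is NP-hard [15, 17]. Abrahamsen, Geft, Halperin and Ugav [1] located the boundary in terms of *vertex multiplicity* (VM), the largest number of paths through one vertex. With non-blocking targets, they solve VM 2 in linear time and prove VM 3 NP-hard, even for shortest paths. Their results exclude VM and the number of turns as parameters, and they point to the search for other parameters as a direction for further work.

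The most natural candidate is the number of robots. NP-hardness does not say whether a small fleet with long routes needs time $\ell^{\Omega(k)}$ or only $f(k)\cdot\ell$, and to our knowledge this has remained open. The fixed-parameter algorithms for coordinated motion planning on grids [12] and discretized polygons [11] rely on the freedom to reroute robots. With given paths, the problem is easy if each robot must travel without stopping [8]. One can also try all passing orders if any two paths meet in a single stretch. However, two shortest paths in a grid can already meet and separate $\Theta(\ell)$ times.

**Contribution.** We determine the parameterized complexity of MRMP-GP in the number of robots, both for shortest paths and for general simple paths.

Our main positive result is that robots on shortest paths need to stop only a number of times that depends on $k$ alone (Theorem 3). This gives a fixed-parameter algorithm with no assumption on the graph, the multiplicity or the targets (Theorem 4). It also covers routes that join a bounded number of waypoints by shortest paths, as in pickup and delivery.

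On the negative side, four robots on simple paths can be forced to take turns arbitrarily often. We use this to simulate counter programs, and obtain XNLP-completeness and nearly tight conditional lower bounds (Theorem 5). The difficulty is that a robot visits each vertex only once, so no gadget can be reused.

Several ingredients have precedents. Bounding the number of turns or moves and then guessing their pattern is the strategy of [12, 13]. In their work on directed disjoint shortest paths, Cao, Qi and Wang [9] bound, by a function of $k$, the number of separated parts of a path system that cannot be sorted. Our Lemma 2 is a packing statement of the same kind, and we do not claim that principle as new. Its proof is a path exchange in the spirit of Bodwin [5]. From [1] we take the use of precedence constraints as an intermediate problem, and the replacement of blocking targets by oncoming traffic.

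## 2 Problem Definition and Assumptions

**MRMP-GP.** The workspace $W$ is a graph. Each of $k$ robots $r$ has a *route* $\pi(r)$ and starts on its first vertex. These first vertices are distinct. The *position* of a robot is an index along its route, and a *configuration* lists all positions. A *move* advances one robot to its next vertex, which must be free. A *solution* is a sequence of moves after which every robot is at the end of its route, its *target*. A *run* is a sequence of consecutive moves by one robot.

**Variants.** An instance has *non-blocking targets* if no target lies on another robot's route. It is *one-way* if no edge is traversed in both directions. A vertex is *private* if only one robot uses it.

As in [1], our hardness results concern simple paths in undirected graphs. Our positive results also allow directed graphs, positive edge lengths, and routes that revisit vertices.

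**Parameters.** Let $\ell$ be the largest number of positions on a route and $L$ their total number. In Section 3 every route is given as a concatenation of *legs*, each a shortest path. Let $b\ge k$ be the total number of legs.

A shortest path has one leg, and a grid path with $\tau$ turns has at most $\tau+1$. In an unweighted graph, a route with $\Delta$ more edges than a shortest one needs at most $2\Delta+1$ legs, because at most $\Delta$ of its edges fail to increase the distance from the start.

| Routes | Restriction | Result | Source |
|---|---|---|---|
| any | none | time $O(k^2\ell^k)$ | [14, 16] |
| simple | non-blocking, VM 2 | time $O(L)$ | [1] |
| shortest | non-blocking, VM 3 | NP-complete | [1] |
| $b$ legs | none | FPT in $b$ | **Theorem 4** |
| simple | one-way, VM 3 | XNLP-complete in $k$ | **Theorem 5(i)** |
| simple | non-blocking, VM 5 | XNLP-complete in $k$ | **Theorem 5(ii)** |
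| simple | none | no time $O(\ell^{k-c})$ under SETH | **Theorem 5(iii)** |

*Table 1: Earlier results and ours.*

## 3 Algorithm

We first show that a solution can be rearranged into few runs. We then find such a solution without building the coordination diagram.

**Shortening a solution.** A *window* of a solution is a stretch of consecutive moves. Its *trace* is the digraph of the edges used by these moves, oriented as they are traversed. The window is *cyclic* if its trace has a directed cycle, possibly of length two, and *acyclic* otherwise.

**Lemma 1.** *An acyclic window can be replaced by fewer than $(k+1)k!$ runs with the same first and last configuration.*

*Proof.* Order the vertices of $W$ so that every edge of the trace goes upward. Each configuration then ranks the robots by their vertices.

Suppose two configurations of the window have the same ranking. Go from the earlier to the later by moving the robots one at a time, highest first. A robot uses only vertices between its old and its new vertex in the order. Higher robots already stand above its new vertex, and lower robots still stand below its old one. So these $k$ runs are legal.

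Now start at the first configuration, jump in this way to the last configuration with the same ranking, make the next original move, and repeat. Each ranking is used for at most one jump. There are therefore at most $k!$ jumps and at most $k!-1$ single moves. ∎

**Lemma 2.** *If every route is a shortest path, then a solution has fewer than $3\,k!$ pairwise disjoint cyclic windows.*

*Proof.* In a cyclic window, choose a closed walk made of as few *pieces* as possible, where a piece is a nontrivial subpath traversed by one robot within the window.

No robot supplies two pieces. If it supplied the position intervals $[x,y]$ and $[x',y']$ with $x\le x'$, we could replace everything from the start of the first to the end of the second by the single piece $[x,y']$. There are also at least two pieces, since routes are simple.

We obtain distinct robots $r_0,\dots,r_{m-1}$ and vertices $v_0,\dots,v_{m-1}$ such that $r_i$ travels from $v_i$ to $v_{i+1}$ in the window, with indices modulo $m$. Call this cyclic sequence of robots the *signature* of the window.

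We claim that a signature of length $m$ occurs in at most $m-1$ disjoint windows. Suppose it occurs in $m$ of them, numbered $1,\dots,m$ in time order, with vertices $v_i^j$ in window $j$. Let $\varphi_i(v)$ be the length of $\pi(r_i)$ up to $v$.

For $j<j'$, both $r_{i-1}$ and $r_i$ travel from $v_i^j$ to $v_i^{j'}$ along shortest paths. Hence
$$\alpha_i=\varphi_{i-1}(v_i^j)-\varphi_i(v_i^j)$$
does not depend on $j$. Taking the same $j$ for all $i$ gives
$$\sum_i\alpha_i=\sum_i\bigl(\varphi_i(v_{i+1}^j)-\varphi_i(v_i^j)\bigr)>0 .$$

Now use the vertices $w_i=v_i^{\,m+1-i}$, for $i=1,\dots,m$, to evaluate the same sum:
$$\sum_i\alpha_i=\bigl(\varphi_0(w_1)-\varphi_0(w_m)\bigr)-\sum_{i=1}^{m-1}\bigl(\varphi_i(w_i)-\varphi_i(w_{i+1})\bigr).$$
Robot $r_0$ visits $w_m$ in window 1 and $w_1$ in window $m$, so the first term is the distance from $w_m$ to $w_1$. For $1\le i<m$, robot $r_i$ visits $w_{i+1}$ one window before $w_i$. So the subtracted sum is the length of a walk from $w_m$ to $w_1$. This gives $\sum_i\alpha_i\le0$, a contradiction.

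There are $k!/(m\,(k-m)!)$ signatures of length $m$. The number of disjoint cyclic windows is thus at most $\sum_{m=2}^k k!/(k-m)!<3\,k!$. ∎

**Theorem 3.** *Consider $k$ robots whose routes consist of $b$ shortest legs in total, in a graph or digraph with positive edge lengths. If there is a solution, then there is one with at most*
$$\rho=3b\,(k+1)\,(k!)^2$$
*runs, each contained in one leg.*

*Proof.* Cut a solution whenever a robot completes a leg. This gives at most $b$ parts, each solving an instance whose routes are shortest paths.

In each part, repeatedly cut off the shortest cyclic prefix, until an acyclic remainder is left. By Lemma 2 this yields at most $3\,k!$ windows. Each is acyclic once its last move is removed, so Lemma 1 replaces it by at most $(k+1)k!$ runs. ∎

**Finding the runs.** Assume that $W$ is undirected. The directed case is treated in Appendix A.

For legs $\lambda,\lambda'$ of different robots, let $\mu$ be the partial map that sends a position of $\lambda'$ to the position of the same vertex on $\lambda$. Among three vertices of a shortest path, the middle one is determined by their pairwise distances. So $\mu$ preserves betweenness, and it is either increasing or decreasing.

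Allowing empty runs, we look for exactly $\rho$ runs, and we guess the leg of each. The end position of each run is an integer variable. The position of a robot between runs is then one of these variables or the constant 0. We require that each run goes forward within its leg and that every robot ends at its target.

Consider a run from $x$ to $x'$ on a leg $\lambda$, while another robot stands at position $y$ on a leg $\lambda'$. There is no collision exactly when one of the following holds:

1. $\mu(y)$ is undefined;
2. $\mu(y)<x$;
3. $\mu(y)>x'$.

We guess one of these cases for each run and each other robot.

What remains is an instance of 2-SAT, by the standard threshold encoding [3]. For each integer variable $z$, introduce Boolean variables $[z\ge t]$ with clauses $[z\ge t+1]\Rightarrow[z\ge t]$. Write $[z\le t]$ for $\neg[z\ge t+1]$.

A value $t$ is excluded by the clause $[z\ge t]\Rightarrow[z\ge t+1]$. This expresses any condition on one variable, including whether $\mu(y)$ is defined. The condition $x\le x'$ becomes $[x\ge t]\Rightarrow[x'\ge t]$ for all $t$. If $\mu$ is increasing, cases 2 and 3 become, respectively,
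$$[y\ge t]\Rightarrow[x\ge\mu(t)+1]\qquad\text{and}\qquad[y\le t]\Rightarrow[x'\le\mu(t)-1]$$
for all $t$ in the domain of $\mu$. These clauses are necessary by monotonicity, and the clause with $t=y$ shows that they are sufficient. If $\mu$ is decreasing, exchange the two premises.

**Running time analysis.** There are at most $(b3^k)^\rho$ guesses. Each gives a formula with $O(k\rho L)$ clauses, which is solved in linear time [2]. By Theorem 3, some formula is satisfiable exactly when the instance is solvable. Together with Appendix A, this proves the following.

**Theorem 4.** *For routes made of $b$ shortest legs in a graph or digraph with positive edge lengths, MRMP-GP is fixed-parameter tractable in $b$. On undirected graphs, one can find a solution or determine that there is none in time $(b3^k)^\rho\cdot O(k\rho L)$. For $k$ shortest paths this is $2^{2^{O(k\log k)}}\cdot L$.*

## 4 Hardness Results

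The class XNLP consists of the problems solvable nondeterministically in time $f(k)N^{O(1)}$ and space $f(k)\log N$ on inputs of size $N$. An XNLP-hard problem is W[$t$]-hard for every $t$ [4]. We write ETH and SETH for the Exponential Time Hypothesis and its strong version [10].

**Theorem 5.** *Consider MRMP-GP with $k$ robots on simple paths in general undirected graphs.*

1. *(i) It is XNLP-complete in $k$, even for one-way instances with VM at most 3. Under ETH, these instances cannot be decided in time $f(k)L^{o(k)}$ for any computable $f$.*
2. *(ii) The same two statements hold for instances with non-blocking targets and VM at most 5. For any fixed $\varepsilon>0$, every path may also be required to be at most $1+\varepsilon$ times as long as a shortest one.*
3. *(iii) There is an absolute constant $c$ such that, under SETH, for no $k>c$ can all instances with $k$ robots be decided in time $O(\ell^{k-c})$.*

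For membership in XNLP, guess the moves one at a time and store only the $k$ positions.

We prove hardness in stages. We first obtain precedence constraints and robots that occupy several vertices. With these we build a gadget that compares two numbers, and with that gadget we simulate counter programs.

**Separators.** A *rule* for robots $X\ne Y$ demands that $X$ leave a vertex $g$ before $Y$ enters a vertex $h$. Here $g$ and $h$ are private interior vertices of the two paths, and no vertex appears in two rules.

**Lemma 6.** *Any number of rules for an ordered pair $(X,Y)$ can be enforced by adding one robot and identifying some rule vertices. Deleting the moves of the new robot maps the solutions of the new instance onto the solutions that obey the rules. Only rule vertices change multiplicity, to at most 3.*

*Proof.* If two rules appear in opposite orders on the two paths, one implies the other, and we drop the implied one. The remaining rules $(g_1,h_1),\dots,(g_s,h_s)$ appear in the same order on both paths.

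Add a *separator* $T$ with path $a_0,\dots,a_s$, and identify $g_t$ with $a_t$ and $h_t$ with $a_{t-1}$.

If $T$ visits $a_t$ before $X$ does, for some $1\le t<s$, then it enters $a_{t+1}$ before $X$ enters $a_t$. By induction it reaches $a_s$ first and blocks $X$ forever. So in a solution, $X$ precedes $T$ at each of $a_1,\dots,a_s$. Since $T$ starts on $a_0$, the same induction shows that $T$ precedes $Y$ at each of $a_0,\dots,a_{s-1}$. Thus $X$ leaves $a_t$, then $T$ moves from $a_{t-1}$ to $a_t$, and only then does $Y$ enter $a_{t-1}$. This is rule $t$.

Conversely, take a solution that obeys the rules, and move $T$ to $a_t$ immediately after $X$ leaves it. Then $X$, $T$ and $Y$ use each shared vertex in this order and at disjoint times. ∎

Two separators can force two robots to alternate $\Omega(\ell)$ times. So on simple paths, the number of runs is unbounded already for four robots.

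**Wide robots.** A *wide robot* has positions $0,1,2,\dots$ up to some last one, and its *step* $a$ leads from $a-1$ to $a$. At each position it occupies a possibly empty set of vertices. The positions at which it occupies a given vertex must form an interval. Its *width* is the size of its largest set.

A *system* consists of wide robots and *precedence constraints*, each requiring a step of one robot to occur before a step of another. A solution performs all steps, one at a time, while respecting the constraints and keeping the occupied sets disjoint. A wide robot is *plain* if it is an ordinary robot on a simple path and occurs in no constraint.

**Lemma 7.** *Suppose a system of constant width has $K$ plain robots and $K'$ others. Suppose its constraints involve $E$ ordered pairs of robots, and each vertex is used by at most $\nu$ robots. Then there is an equivalent MRMP-GP instance of linear size with $K+O(K'+E)$ robots, simple paths, and VM at most $\max(\nu,3)$. If $K=0$, the instance is one-way.*

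*Proof.* Keep the plain robots. Replace every other robot $P$ by a *pilot* and several *holders*.

The pilot has a path of new vertices, with one marked vertex for each step of $P$. Entering the marked vertex counts as performing the step. For each constraint in which the step comes second, place a rule vertex $h$ before the marked vertex. For each constraint in which it comes first, place a rule vertex $g$ after it. All vertices for one step precede those for the next. Separate all these vertices by further private vertices, and put private vertices at both ends. Each precedence constraint now becomes a rule between two pilots.

Suppose $P$ occupies $v$ at positions $a,\dots,a'$. One holder receives three consecutive vertices $g,v,h$. Two rules, whose pilot vertices are placed as above, require that

- the holder leaves $g$ before the pilot performs step $a$;
- the pilot performs step $a'+1$ before the holder enters $h$.

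If $a=0$, the holder instead starts on $v$. If $a'$ is the last position, it ends on $v$.

Each integer lies in $O(1)$ of the intervals $[a,a'+1]$, so these split greedily into $O(1)$ families of disjoint intervals. Use one holder per family, with private vertices between its triples and at its remaining ends.

Under the rules, a holder stands on $v$ whenever the pilot's position is in $[a,a']$. So a solution that obeys the rules yields a solution of the system. Conversely, simulate a step of $P$ in three parts: move holders onto the vertices that $P$ gains, advance the pilot through the vertices of this step, and move holders off the vertices that $P$ loses. This is collision-free and obeys the rules.

Finally, apply Lemma 6 to the $O(K'+E)$ ordered pairs that have rules.

If $K=0$, every edge has a private endpoint, or joins two vertices of one separator, or joins a vertex $v$ to a separator that serves one particular holder. In each case only one robot uses the edge, so the instance is one-way. ∎

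**Comparison gadget.** Fix $n\ge1$. A *block* consists of $5(n+1)$ consecutive positions of a robot, each occupying its own vertex. The robot has *value* $z\in[0,n]$ at positions $5z,\dots,5z+4$ of the block. Within a block, its value can only increase.

A *sweep* compares a block of a robot $X$ with a block of a robot $Y$. It has a *guard* $A\subseteq[0,n]$ and an *increment* $a\in[-n,n]$. For each of the two blocks it also has a *cut* $e\in\{1,2,3,4\}$. The first $e$ vertices of each value are *low* and the others are *high*. As an exception, all five vertices of a value $z\notin A$ of $X$ are high.

The sweep is performed by two wide robots $S$ and $F$, whose positions we number $-4n,\dots,8n+4$ and also denote by $S$ and $F$.

- **(S1)** For each value $z$ of $X$, its low vertices are occupied by $F$ at position $4(z+a)+1$, and its high vertices by $S$ at that position.
- **(S2)** For each value $z$ of $Y$, its low vertices are occupied by $S$ at position $4z+3$, and its high vertices by $F$ at that position.
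- **(S3)** For $-n<z\le2n$, a new vertex is occupied by $S$ at position $4z$ and by $F$ at positions $4z,\dots,4z+3$.
- **(S4)** For $-n\le z<2n$, robot $S$ reaches $4z+1$ before $F$ reaches $4z+5$, and $F$ reaches $4z+3$ before $S$ reaches $4z+7$.

Informally, the sweepers can pass $X$ only with $S$ in front, and can pass $Y$ only with $F$ in front. Once $F$ is in front, (S3) keeps it there.

**Lemma 8.**

*(a) If $X$ and $Y$ stay in their blocks throughout the sweep, then during it $X$ takes a value $u\in A$ and $Y$ takes a value $w\ge u+a$.*

*(b) Let $u\in A$ and $w\ge u+a$. If $X$ and $Y$ stand on the last low vertices of $u$ and $w$, then the sweep can be completed with one step of each. If one of them is outside its block, the sweep can be completed with one step of the other, provided that the other stands on a last low vertex.*

*Proof.* (a) Each block vertex is occupied by exactly one sweeper, at exactly one position. Call $X$ *ahead* if that sweeper has not yet reached that position for the current vertex of $X$. It is ahead at the start and not at the end. A step of a sweeper cannot change this without a collision, so some step of $X$ does.

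A step between two vertices of the same sweeper keeps $X$ ahead. By (S4), so does a step from a high vertex to a low vertex of the next value. Hence $X$ steps from low to high within some value $u\in A$. With $u'=u+a$, at that moment
$$F\le4u',\qquad S\ge4u'+2 .$$
In the same way, $Y$ steps from low to high within some value $w$, at a moment when
$$S\le4w+2,\qquad F\ge4w+4 .$$

Suppose $w<u'$. Comparing the positions of $S$ shows that the step of $Y$ comes first. At that moment $S<4\lfloor F/4\rfloor$. By (S3), this inequality persists until the step of $X$. It then gives $S<4u'$, a contradiction.

(b) Move $S$ two steps, so that $(S,F)=(4z+2,4z)$ with $z=-n$. Increase $z$ repeatedly by advancing first $S$ and then $F$ by four steps. When $z=u+a$, let $X$ step. When $z=w$, advance $F$ by four, to reach $(4w+2,4w+4)$, and let $Y$ step.

From then on, advance first $F$ and then $S$ by four, until $F=8n+4$. Finish with two steps of $S$.

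Each of $X$ and $Y$ leaves its low vertex before its sweeper arrives there, and enters its high vertex after the other sweeper has left it. Whenever $S=4z$ with $-n<z\le 2n$, we have $F=4z\pm4$, so (S3) causes no collision. Robot $F$ passes $4z+4$ only when $S\ge4z+2$, and $S$ passes $4z+6$ only when $F\ge4z+4$, so (S4) holds.

If $X$ is absent, omit its step. If $Y$ is absent, omit its step and use $w=2n$. ∎

**Counter programs.** A *program* has $K\ge3$ counters with values in $[0,n]$, their initial values, and a list of instructions. An instruction names three counters and offers two *branches*, which may be equal. A branch gives each named counter a guard $A\subseteq[0,n]$ and an increment $a\in[-n,n]$ with $A+a\subseteq[0,n]$. The three increments sum to zero.

A branch may be taken if each named counter lies in its guard, and taking it adds the increments. The program *accepts* if it can execute all instructions and end with the initial values. By adding tests at both ends, we may assume that the first and the last instruction naming any counter test its initial value and leave it unchanged.

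We turn a program into a system with the following robots.

- A *clock* has positions $0,\dots,Q$, of which $1,\dots,Q-1$ are *stages*. Each instruction has, in order, a set-up stage, six read stages, a transfer stage and six write stages. One final stage follows. To *schedule* a step in stage $q$ means to constrain it to occur between steps $q$ and $q+1$ of the clock.
- Each counter has a *memory robot*. It has an initial block, a further block for each instruction naming the counter, and a private last vertex. Its step into a further block is scheduled in the transfer stage of that instruction.
- There are six *buffers* $B_{\beta,s}$, for $\beta\in\{1,2\}$ and $s\in\{1,2,3\}$. Between an empty first and an empty last position, each has an *idle* position followed by a block for every instruction. Its step onto the idle position is scheduled in the set-up stage. For every instruction and all $s,s'$, the idle positions of $B_{1,s}$ and $B_{2,s'}$ occupy a common new vertex.
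- There are twelve pairs of sweepers. Pair $j$ performs the $j$th sweep of every instruction, and the last position of one of its sweeps is the first position of the next.

The last steps of the memory robots and buffers are scheduled in the final stage.

Let $Z$ be the memory robot of the $s$th counter named by an instruction. For each branch $\beta$ there are two sweeps:

- The *read sweep* has the old block of $Z$ as $X$ and the block of $B_{\beta,s}$ as $Y$. Its guard is $[0,n]$ and its increment is 0.
- The *write sweep* has the block of $B_{\beta,s}$ as $X$ and the new block of $Z$ as $Y$. Its guard and increment are those that $\beta$ gives to this counter.

All steps of a sweep are scheduled in its own read or write stage. A block takes part in at most four sweeps, performed by different pairs. In time order they use the cuts $1,2,\dots$ for that block.

The system has $K+31$ robots and constant width. Each vertex is used by at most five robots.

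**Lemma 9.** *The system is solvable if and only if the program accepts.*

*Proof.* Suppose the program accepts. Move each memory robot to the first position of its initial value, and follow the accepting execution.

In a set-up stage, move the three buffers of the chosen branch through their idle positions, each to the first position of its counter's current value. Then move the other three buffers to their idle positions. In a transfer stage, move each named memory robot to the first position of its new value.

Every sweep can be completed by Lemma 8(b). The single step that a robot makes in a sweep brings it to the last low vertex for the next cut. In the final stage, all memory robots and buffers finish.

Conversely, take a solution. At the end of a set-up stage, buffers of the two branches cannot both be idle. So some branch has all three buffers in their blocks, where they remain throughout this instruction. Choose that branch.

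Fix a counter. For the $t$th instruction naming it, let $a_t$ be its increment in the chosen branch. Let $u_t$ be the buffer value that Lemma 8(a) gives for the corresponding write sweep. Then $u_t$ lies in the guard, and the memory robot reaches a value of at least $u_t+a_t$ in its new block. Values never decrease within a block, so Lemma 8(a) for the next chosen read sweep gives
$$u_{t+1}-u_t-a_t\ge0 .$$

Sum these quantities over all $t$ and all counters. The values telescope to zero, because the first and last $u_t$ of each counter equal its initial value. The increments of each instruction also sum to zero. Hence every inequality is an equality, and the $u_t$ describe an accepting execution. ∎

**Programming.** Take *data counters* $x_1,\dots,x_p$ that stay in $[0,d]$, a *flag* and a *reservoir*. The reservoir starts at $n=pd+1$, and the other counters start at 0. We use three routines.

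- *Raise $x_i$.* For each power of two up to $d$, optionally move that amount from the reservoir to $x_i$, with a guard that keeps $x_i\le d$. This permits any increase within $[0,d]$.
- *Lower $x_i$.* Do the same in the opposite direction. Every program ends by lowering all data counters.
- *Test a clause $x_{i_1}\in A_1\vee\dots\vee x_{i_s}\in A_s$.* For each disjunct, optionally move one unit from the reservoir to the flag, guarded by that disjunct and by the flag being 0. Then require one unit to move back.

*Proof of Theorem 5(i).* We reduce from Accepting NNCCM, which is XNLP-complete in $p$ [4]. Its input describes $p$ counters in $[0,d]$, with $d$ in unary, that start at 0. It also gives a list of checks of the form $x_i\ne u\vee x_j\ne w$. Counters may be increased before each check, and the question is whether all checks can be passed. Our program raises every data counter before each check and then tests the check as a clause.

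In the system of Lemma 9, replace each shared vertex by one copy for each pair of its users. This preserves the solutions, keeps the width constant, and gives $\nu=2$. No robot is plain, and $E=O(p)$. Lemma 7 yields a one-way instance with $O(p)$ robots and VM at most 3. All constructions can be carried out in logarithmic space.

Under ETH, an independent set of size $p$ in an $N$-vertex graph cannot be found in time $f(p)N^{o(p)}$ [10]. Let the values of the data counters denote vertices, and raise each counter once. For all $i<j$ and every vertex $v$, test that $x_i\ne v$ or $x_j$ lies outside the closed neighborhood of $v$. The resulting instance has polynomial size and $O(p)$ robots. ∎

Part (ii) is derived from these instances in Appendix B.

*Proof of Theorem 5(iii).* We return to the system of Lemma 9 and make the memory robots plain, so that each counter costs exactly one robot. Their only constraints are their scheduled steps.

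Let the clock occupy two new vertices $\gamma_t$ and $\delta_t$ at each position $t$. Suppose a memory robot $Z$ has steps scheduled in stages $q_1<\dots<q_s$, and put $q_0=0$ and $q_{s+1}=Q$. Delete its constraints, and replace its $j$th scheduled step by a detour through
$$\gamma_{q_j-1},\gamma_{q_j-2},\dots,\gamma_{q_{j-1}},\quad \delta_{q_{j+1}},\delta_{q_{j+1}-1},\dots,\delta_{q_j+1}.$$
The path of $Z$ remains simple.

We claim that whenever $Z$ is on $\gamma_t$, the clock is beyond $t$. Otherwise the clock is below $t$, and it remains below the index of $Z$ as that index descends to $q_{j-1}$. This is impossible for $j=1$, since $q_0=0$. For $j>1$ it contradicts the claim for the previous detour, which began on $\gamma_{q_{j-1}-1}$.

The same argument with time reversed shows that whenever $Z$ is on $\delta_t$, the clock is below $t$. So the whole $j$th detour takes place in stage $q_j$. Conversely, the clock occupies no vertex of this detour in stage $q_j$, and memory robots can take their detours one at a time. Thus Lemma 9 remains true.

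Now $K'=31$ and $E=O(1)$. By Lemma 7, a program with $p$ data counters becomes an instance with at most $p+c_0$ robots, for an absolute constant $c_0$. Add stationary robots to make this number exact.

Take a CNF formula with $N$ variables and $M$ clauses. Split the variables into $p$ nearly equal groups, and let $x_i$ encode an assignment to group $i$. Raise every data counter once, then test each clause. For fixed $p$, the instance has size $2^{N/p}(N+M)^{O(1)}$ and can be written down within the same bound.

Set $c=c_0+1$. An algorithm with time $O(\ell^{k-c})$ for some $k>c$, applied with $p=k-c_0\ge2$, would decide satisfiability in time $2^{(1-1/p)N}(N+M)^{O(1)}$. This contradicts SETH. ∎

## 5 Conclusion

Shortest paths do not protect MRMP-GP from NP-hardness, but they change how its cost depends on the size of the fleet. On shortest paths, a cyclic interaction among the same robots can recur only a bounded number of times. On general simple paths it can recur indefinitely, which lets a constant number of robots act as a processor while each remaining robot stores a number.

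Our dependence on $k$ is doubly exponential even on undirected graphs, so Theorem 4 classifies the problem without yet giving a practical planner. A polynomial bound on the number of runs would improve the undirected running time to $2^{k^{O(1)}}L$.

For simple paths, we leave open the parameterized complexity on planar graphs, at VM 2 with blocking targets, and at VM 3 or 4 with non-blocking targets.

## A The algorithm on directed graphs

In a digraph the maps $\mu$ need not be monotone, so we replace the 2-SAT step.

A *$t$-grid* in a 0/1 matrix is a division of the rows into $t$ intervals and the columns into $t$ intervals such that each of the $t^2$ zones contains a 1. We use the following result.

> First-order model checking on vertex-colored ordered graphs whose adjacency matrix has no $t$-grid is fixed-parameter tractable in $t$, the number of colors and the length of the sentence.

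Indeed, such graphs have bounded grid rank, hence bounded twin-width, with a witness computable in fixed-parameter time [6, Theorems 1 and 2]. The model-checking algorithm of [7] then applies.

Form an ordered graph by listing the positions of all legs, one leg after another, with one color per leg. Join two positions on different legs if they are at the same vertex of $W$.

This graph has no $4b$-grid. In such a grid, at most $b-1$ row intervals would meet two legs, so some leg $\lambda$ would contain three whole row intervals. Likewise, some leg $\lambda'$ would contain three whole column intervals. Among the nine resulting zones, pick a 1 in zones $(1,1)$, $(2,3)$ and $(3,2)$.

This gives vertices that appear in the order $u,v,w$ on $\lambda$ and in the order $u,w,v$ on $\lambda'$. Both legs are shortest paths, so $\mathrm{dist}(u,v)<\mathrm{dist}(u,w)<\mathrm{dist}(u,v)$, which is impossible.

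Finally, the existence of a solution with at most $\rho$ runs, each within a leg, is a first-order sentence whose length depends only on $b$. It takes a disjunction over the legs of the runs and quantifies over their endpoints. It states that the runs of each robot join up to form its route, and that no position of a run is adjacent to the current position of another robot. Theorem 3 now gives the directed case of Theorem 4. ∎

## B Proof of Theorem 5(ii)

Take an instance constructed for part (i). Its pilots and holders have private targets. Extend each of their paths by two more private vertices. The only blocking targets are those of separators: the separator for $(X,Y)$ ends on the path of $X$.

For each pilot or holder $X$, let $T_1,\dots,T_s$ be the separators that end on its path. If $s\ge1$, add new vertices $y_1,\dots,y_s$ and make the following changes.

- Extend the path of $T_t$ through $y_t$ to a private target.
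- For $t<s$, add a *keeper* that goes from $y_t$ through $y_{t+1}$ to a private target.
- Add a last keeper that starts on $y_s$, follows $\pi(X)$ backward from its second-to-last vertex to its first, and then moves to a private target.

All targets are now private. An old vertex was used by at most two pilots or holders and at most one separator, so its multiplicity is at most 5. New vertices have multiplicity at most 3.

Consider a solution of the new instance. The last keeper cannot move before $X$ has finished, since the two would then face each other on $\pi(X)$ and neither could pass. Until then every $y_t$ remains occupied, so $T_t$ cannot leave its old target. Hence $X$ visits that vertex before $T_t$ does. This is the only use that Lemma 6 makes of the separator's target, so all rules still hold.

Conversely, start with a solution of the old instance. Advance each last keeper by one move, onto a vertex that no other unfinished robot uses. Let the other keepers finish in decreasing order of $t$, and then let the separators finish. Finally, let the last keepers finish one at a time.

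The number of robots has at most doubled, so both hardness statements carry over.

For the claim about lengths, append a private tail of $\lceil\ell/\varepsilon\rceil$ edges to every path. The targets were private, so solvability does not change. Every walk to a new target traverses its whole tail, so each path is at most $1+\varepsilon$ times as long as a shortest one. ∎
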